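\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\normal}{\mathcal{N}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An Elementary Proof of the Quadratic Lower Bound\\ for Robust Covariance Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of deciding whether the covariance of a $d$-dimensional Gaussian is the identity or is
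$\gamma$-far from it in Frobenius norm, when each sample is an outlier with probability $\eps$.
Diakonikolas and Kane proved that this takes $\Omega(d^2)$ samples for any constants $\eps,\gamma>0$, although
$O(d)$ samples are enough without outliers. Their proof relies on a spectral norm bound for random matrices and on a
concentration inequality for quadratic forms.

We give a short, self-contained proof that uses neither. By one application of Cauchy--Schwarz,
every trace $\tr((AB)^k)$ in the second moment of the likelihood ratio can be replaced by $(\tr AB)^k$.
What remains is a calculation with one sum of independent random signs.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The theorem we reprove belongs both to distribution testing and to robust statistics, so we start with a few words on each.

\paragraph{Distribution Property Testing}
A tester receives samples from an unknown distribution and must decide whether the distribution has a given property or is far from
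having it~\cite{BFR00,IS03}. This is often much cheaper than learning the distribution. For example, given samples from
$\normal(0,\Sigma)$ on $\R^d$, one can tell $\Sigma=I$ from $\|\Sigma-I\|_F>1/2$ with $O(d)$ samples~\cite{CM13},
while estimating $\Sigma$ to that accuracy takes order $d^2$ samples.

\paragraph{High-Dimensional Robust Statistics}
In Huber's model~\cite{Hub64}, the samples come from $(1-\eps)P+\eps Q$, where $P$ is the distribution of interest
and $Q$ is arbitrary. When $\eps$ is a small enough constant, $O(d^2)$ samples still suffice to learn a Gaussian covariance to constant
accuracy (see~\cite{DK21}). Testing is more sensitive to contamination. Diakonikolas, Kane and Stewart~\cite{DKS17}
showed this for the mean of a Gaussian, and sharper bounds for that problem were later obtained in~\cite{CHL23}.

\paragraph{This Work}
For the covariance, Diakonikolas and Kane~\cite{DK21} showed that contamination raises the cost of testing to $\Omega(d^2)$,
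so that testing is no cheaper than learning. Theirs is the only earlier proof we know of.
In the lower bound for the mean, two hard instances interact only through the inner product of their hidden vectors.
For the covariance, the hidden parameters are matrices $A$ and $B$, and the whole spectrum of $AB$ enters the calculation.
This suggests the following question.

\begin{question}
Can the $\Omega(d^2)$ lower bound be derived from the distribution of the inner product $\tr AB$ alone?
\end{question}

We show that it can, and that this removes all random matrix theory from the proof.

\subsection{Our Results and Techniques}

We prove the theorem of~\cite{DK21} for every contamination rate and every gap, with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ and $\gamma>0$, put $r=\lfloor 4\gamma^2/\eps^2\rfloor+1$, and let $d\ge r$.
Suppose that an algorithm, given $N$ i.i.d.\ samples in $\R^d$, accepts $\normal(0,I)$ with probability at least $2/3$, and rejects
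each distribution $(1-\eps)\normal(0,\Sigma)+\eps Q$ with $\|\Sigma-I\|_F>\gamma$ with probability at least $2/3$.
Then $N>d^2/(4r^4)$. In particular, $N=\Omega(d^2)$ for all constants $\eps$ and $\gamma$.
\end{theorem}

Taking $\gamma=1/2$ gives Theorem~1 of~\cite{DK21}. General $\gamma$ gives the extension in the closing remark of that paper.

\paragraph{Proof Overview and Comparison to Prior Work}
Like~\cite{DKS17,DK21}, we choose the alternative at random and bound the second moment of the likelihood ratio.
From~\cite{DK21} we take the idea of using Gaussian outliers that bring the overall covariance back to $I$.
We also start from the same identity: the chi-squared inner product of $\normal(0,I+A)$ and $\normal(0,I+B)$ is
\[
\det(I-AB)^{-1/2}=\exp\Big(\sum_{k\ge1}\frac{\tr((AB)^k)}{2k}\Big).
\]
The outliers cancel the part that is linear in $\tr AB$, and the work lies in the terms with $k\ge2$.
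In~\cite{DK21} these are handled in three steps. The random matrices are conditioned on having spectral norm $O(1/\sqrt d)$, which calls
for a bound on the norm of a Wigner matrix. The series is then truncated, with an estimate for the error.
Finally, an exponential tail bound for $\tr((AB)^2)$ at scale $1/d^2$ is obtained from concentration of Gaussian quadratic forms.

Our proof has none of these steps, because it never estimates the higher traces. The numbers $\tr((AB)^k)$ and $(\tr AB)^k$
both pair the entries of $A^{\otimes k}$ with those of $B^{\otimes k}$. The first pairs them after a permutation, and the second
pairs them in order. When $A$ and $B$ are i.i.d., Cauchy--Schwarz says that pairing in order gives the larger expectation.
The same is true of products of traces, and the series above has nonnegative coefficients. So we may replace
$\det(I-AB)$ by $1-\tr AB$ in the second moment (Lemma~\ref{lem:compare}).

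For the new series to converge, we want $\|A\|_F\le1/2$. We reach the gap $\gamma$ nonetheless by repeating $A$ in $r$ diagonal blocks.
Nothing else about the spectrum of $A$ matters, so we can use a matrix of random signs with no conditioning.

The determinant identity also appears in~\cite[Proposition~A.6]{BBK21}. For matrices of rank one, our comparison is an equality, and it
recovers the second moment formula for the spiked Wishart model~\cite{PWBM18}. Writing second moments in terms of moment tensors, and
comparing them term by term, are familiar ideas from work on the low-degree likelihood ratio~\cite{KWB19,Kun21}.
Our contribution is Lemma~\ref{lem:compare}, which we have not seen elsewhere, and its use with repeated blocks.

\section{Proof of Main Result}

\subsection{Notation and Basic Facts}

We write $\|A\|_F$ for the Frobenius norm, $[m]$ for $\{1,\dots,m\}$, and $\dtv$ for total variation distance.
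The letter $G$ denotes the standard Gaussian in the dimension at hand, and $\varphi$ denotes its density.

\begin{definition}
The chi-squared inner product of distributions $P,Q$ with densities $p,q$ is $\langle P,Q\rangle=\int pq/\varphi$.
\end{definition}

This inner product is bilinear under mixtures and multiplicative under products. We use two textbook inequalities.

\begin{fact}\label{fact:basic}
\emph{(a)} $4\,\dtv(P,G)^2\le\langle P,P\rangle-1$.
\emph{(b)} If $\E Y=0$ and $|Y|\le c$, then $\E e^{\lambda Y}\le e^{\lambda^2c^2/2}$ for all $\lambda\in\R$.
\end{fact}
\begin{proof}
For (a), Cauchy--Schwarz gives $(\int|p-\varphi|)^2\le\int(p-\varphi)^2/\varphi=\langle P,P\rangle-1$.
For (b), convexity gives $\E e^{\lambda Y}\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first verify the determinant identity.

\begin{lemma}\label{lem:det}
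If $A,B$ are symmetric and $\|A\|_F,\|B\|_F\le1/2$, then
\[
\langle\normal(0,I+A),\normal(0,I+B)\rangle=\det(I-AB)^{-1/2}.
\]
\end{lemma}
\begin{proof}
The eigenvalues of $I+A$ and $I+B$ lie in $[1/2,3/2]$, so $M=(I+A)^{-1}+(I+B)^{-1}-I$ is positive definite.
The integrand on the left is the density of $\normal(0,M^{-1})$ times $\det((I+A)M(I+B))^{-1/2}$, and $(I+A)M(I+B)=I-AB$.
\end{proof}

The next lemma is the main step. Its matrices $A_1,\dots,A_n$ may depend on one another in any way.

\begin{lemma}\label{lem:compare}
Let $\mathbf A=(A_1,\dots,A_n)$ be a random tuple of symmetric $m\times m$ matrices, taking finitely many values, with
$\|A_i\|_F\le1/2$ for all $i$. Let $\mathbf B=(B_1,\dots,B_n)$ be an independent copy of $\mathbf A$. Then the mixture
$P=\E\bigotimes_{i=1}^n\normal(0,I+A_i)$ satisfies
\[
\langle P,P\rangle=\E\prod_{i=1}^n\det(I-A_iB_i)^{-1/2}\ \le\ \E\prod_{i=1}^n(1-\tr A_iB_i)^{-1/2}.
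\]
\end{lemma}
\begin{proof}
The equality follows from Lemma~\ref{lem:det}. The trace and the eigenvalues of $A_iB_i$ have modulus at most
$\|A_i\|_F\|B_i\|_F\le1/4$. Hence, by the series for $\log(1-x)$, the two sides of the inequality are
\[
\E\exp\Big(\sum_{i=1}^n\sum_{k\ge1}\frac{\tr((A_iB_i)^k)}{2k}\Big)
\qquad\text{and}\qquad
\E\exp\Big(\sum_{i=1}^n\sum_{k\ge1}\frac{(\tr A_iB_i)^k}{2k}\Big).
\]
Expanding the exponentials gives two absolutely convergent series with the same nonnegative coefficients.
It therefore suffices to show that, for every finite list of pairs $(i_j,k_j)$,
\begin{equation}\label{eq:traces}
\E\prod_j\tr\big((A_{i_j}B_{i_j})^{k_j}\big)\ \le\ \E\prod_j\big(\tr A_{i_j}B_{i_j}\big)^{k_j}.
\end{equation}

For a matrix $A$ and a string $u\in[m]^{2k}$, put $A[u]=A_{u_1u_2}A_{u_3u_4}\cdots A_{u_{2k-1}u_{2k}}$, and let
$\pi u=(u_2,\dots,u_{2k},u_1)$ be the cyclic shift of $u$. For symmetric $A$ and $B$, writing out the traces gives
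\[
\tr((AB)^k)=\sum_u A[u]\,B[\pi u],\qquad (\tr AB)^k=\sum_u A[u]\,B[u].
\]
Apply this to each factor in~\eqref{eq:traces}. Let $w=(w_j)_j$ range over the lists of strings $w_j\in[m]^{2k_j}$, write
$\pi w=(\pi w_j)_j$, and set $\mu(w)=\E\prod_jA_{i_j}[w_j]$. Since $\mathbf A$ and $\mathbf B$ are i.i.d., \eqref{eq:traces} becomes
\[
\sum_w\mu(w)\,\mu(\pi w)\ \le\ \sum_w\mu(w)^2.
\]
As $\pi$ is a bijection, this is the Cauchy--Schwarz inequality.
\end{proof}

We now describe the hard instances. Let $m=\lfloor d/r\rfloor$, and note that $m\ge d/(2r)$.

\begin{definition}[Hard Family of Distributions]\label{def:hard}
Let $A$ be a uniformly random symmetric $m\times m$ matrix with entries $\pm1/(2m)$, so that $\|A\|_F=1/2$. Define
\[
P_A=\Big((1-\eps)\,\normal(0,I+\eps A)^{\otimes r}+\eps\,\normal(0,I-(1-\eps)A)^{\otimes r}\Big)\otimes\normal(0,I_{d-rm}).
\]
Let $D_N=\E P_A^{\otimes N}$ be the law of $N$ samples from $P_A$, all drawn with the same random $A$.
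\end{definition}

Every $P_A$ has the form $(1-\eps)\normal(0,\Sigma)+\eps Q$ with $\|\Sigma-I\|_F=\eps\sqrt r/2>\gamma$.
It remains to show that $D_N$ is close to $G$.

\begin{proposition}\label{prop:second}
If $N\le m^2/r^2$, then $\langle D_N,D_N\rangle\le\big(1-\frac{Nr^2}{2m^2}\big)^{-1/2}$.
\end{proposition}
\begin{proof}
The last $d-rm$ coordinates of each sample contribute a factor of $1$, so we drop them.
Let $s_1,\dots,s_N$ be i.i.d.\ and independent of $A$, equal to $\eps$ with probability $1-\eps$ and to $-(1-\eps)$ with probability $\eps$.
Then $\E s_i=0$, $|s_i|\le1$, and $D_N=\E\bigotimes_{i=1}^N\normal(0,I+s_iA)^{\otimes r}$.
Let $(B,t_1,\dots,t_N)$ be an independent copy of $(A,s_1,\dots,s_N)$, and put $X=\tr AB$, so that $|X|\le1/4$.
Lemma~\ref{lem:compare}, applied to the tuple that lists each $s_iA$ exactly $r$ times, gives
\[
\langle D_N,D_N\rangle
\le\E\prod_{i=1}^N(1-s_it_iX)^{-r/2}
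\le\E\prod_{i=1}^Ne^{rs_it_iX/2+rX^2/2}
\le\E e^{N(r^2/8+r/2)X^2}
\le\E e^{Nr^2X^2}.
\]
The second step uses $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. The third fixes $X$ and applies Fact~\ref{fact:basic}(b)
to each of the independent variables $s_it_i$.

Now $X=\sum_aA_{aa}B_{aa}+\sum_{a<b}2A_{ab}B_{ab}$ is a sum of at most $m^2$ independent mean-zero terms, each of absolute value at most $1/(2m^2)$.
By Fact~\ref{fact:basic}(b), $\E e^{\lambda X}\le e^{\lambda^2/(8m^2)}$ for all $\lambda$. With $g\sim\normal(0,1)$ independent of $X$, we conclude that
\[
\E e^{Nr^2X^2}=\E e^{\sqrt{2N}\,rgX}\le\E e^{Nr^2g^2/(4m^2)}=\Big(1-\frac{Nr^2}{2m^2}\Big)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm accepts with probability at least $2/3$ under $G$. It accepts with probability at most $1/3$ under every $P_A^{\otimes N}$, and hence under $D_N$.
Thus $\dtv(D_N,G)\ge1/3$. If $N\le d^2/(4r^4)$, then $N\le m^2/r^2$, and Fact~\ref{fact:basic}(a) and Proposition~\ref{prop:second} give
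$4\,\dtv(D_N,G)^2\le\sqrt2-1<4/9$, a contradiction.
\end{proof}

\begin{remark}
For fixed $\eps,\gamma$ and $N=o(d^2)$, Proposition~\ref{prop:second} gives $\dtv(D_N,G)=o(1)$. So, as in~\cite{DK21},
any constant advantage over guessing already requires $\Omega(d^2)$ samples.
For $\eps\le\gamma$, the constant in Theorem~\ref{thm:main} is of order $(\eps/\gamma)^8$. The corresponding constant is left unspecified
in~\cite{DK21}. We chose repeated blocks for simplicity, and do not claim that this dependence on $\eps/\gamma$ is sharp.
\end{remark}

\begin{thebibliography}{PWBM18}

\bibitem[BBK+21]{BBK21}
A.~S. Bandeira, J.~Banks, D.~Kunisky, C.~Moore, and A.~S. Wein.
Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs.
In \emph{COLT}, 2021. arXiv:2008.12237.

\bibitem[BFR+00]{BFR00}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White.
Testing that distributions are close. In \emph{FOCS}, 2000.

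\bibitem[CHL+23]{CHL23}
C.~L. Canonne, S.~B. Hopkins, J.~Li, A.~Liu, and S.~Narayanan.
The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination.
In \emph{FOCS}, 2023. arXiv:2307.10273.

\bibitem[CM13]{CM13}
T.~T. Cai and Z.~Ma.
Optimal hypothesis testing for high dimensional covariance matrices.
\emph{Bernoulli}, 19(5B):2359--2388, 2013.

\bibitem[DK21]{DK21}
I.~Diakonikolas and D.~M. Kane.
The sample complexity of robust covariance testing.
In \emph{COLT}, PMLR 134:1511--1521, 2021. arXiv:2012.15802.

\bibitem[DKS17]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
In \emph{FOCS}, 2017. arXiv:1611.03473.

\bibitem[Hub64]{Hub64}
P.~J. Huber.
Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

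\bibitem[IS03]{IS03}
Yu.~I. Ingster and I.~A. Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Kun21]{Kun21}
D.~Kunisky.
Hypothesis testing with low-degree polynomials in the Morris class of exponential families.
In \emph{COLT}, 2021.

\bibitem[KWB19]{KWB19}
D.~Kunisky, A.~S. Wein, and A.~S. Bandeira.
Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio.
arXiv:1907.11636, 2019.

\bibitem[PWBM18]{PWBM18}
A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra.
Optimality and sub-optimality of PCA I: Spiked random matrix models.
\emph{Annals of Statistics}, 46(5):2416--2451, 2018.

\end{thebibliography}

\end{document}
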